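# Thicket — Exact Sampling from Ill-Conditioned Mixtures in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Gibbs sampling for a mixture with $m$ atoms spends most of its time choosing an atom for each observation. Tree-based samplers accelerate this step, but their guarantees deteriorate when components are long and thin. We determine what such components cost.

Consider log-concave components in fixed dimension $d$, with covariances of condition number at most $\kappa$. We give an exact sampler, *Thicket*, that stores $\tilde O(s)$ words per atom and consults $\tilde O(\ell)$ alias tables per draw. For an observation drawn from the mixture, it makes $O(r)$ proposals in expectation. It achieves any budgets $s,\ell,r\ge1$ with
$$s^{d-k}\,\ell\,r^{k}\ \ge\ \kappa^{k(d-k)/2}\qquad\text{for }k=1,\dots,d-1.$$
For samplers that propose from a list of stored tables, each of these inequalities is necessary up to a constant once $m$ is large enough. When $\kappa$ is unbounded, such samplers need storage $m^{d-o(1)}$ to reach cost $m^{o(1)}$, and the exponent $d$ is tight. For general exponential families with $D$ sufficient statistics, they need storage $m^{\lfloor (D+2)/3\rfloor-o(1)}$.

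The last construction also improves the pointer machine lower bounds for halfspace range reporting in $\mathbb R^D$. At near-linear space and at subpolynomial query time, the dimension term in the exponent rises from about $\sqrt{2D}$ to $\lfloor (D+1)/3\rfloor$.

## 1. Introduction

A search index finds a good match without reading the whole database. One would like inference in a mixture
$$p(x)=\sum_{z=1}^m\pi_z\,p_z(x)$$
to behave the same way, so that a draw from $p(z|x)$ touches few atoms. Canopy (Zaheer et al., 2017) pursues this with cover trees, alias tables and rejection sampling. Its target is a sweep over $n$ observations in time $\tilde O(m+n)$.

Canopy's bound contains a term exponential in the norm of the sufficient statistic times the resolution of the tree. Refining the tree shrinks this term but increases the number of nodes to inspect. For Gaussians the natural parameters include the precision matrices, so the conflict is most severe when components are thin and point in different directions. Is that a weakness of the analysis, or a real cost?

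We show that the cost is real for samplers built from stored proposals, and we compute it. Such a sampler has three resources:

- $s$, the storage per atom;
- $\ell$, the number of tables combined into a proposal;
- $r$, the number of proposals drawn.

For log-concave components in fixed dimension, and observations drawn from the mixture, they obey the law
$$s^{d-k}\,\ell\,r^{k}\ \ge\ \kappa^{k(d-k)/2}\qquad(k=1,\dots,d-1).\tag{1}$$
The $k$-th inequality is forced by components with $k$ long axes. Table 1 shows that the hardest shape depends on the available memory.

| Regime | Optimal cost | Hardest $k$ | $d=2$ | $d=3$ |
|---|---|---|---|---|
| $s=\tilde O(1)$ | $t=\max_k\kappa^{k(d-k)/(2k+2)}$ | about $\sqrt d$ | $\kappa^{1/4}$ | $\kappa^{1/2}$ |
| $s=t$ | $t=\kappa^{\lfloor d^2/4\rfloor/(2d+2)}$ | about $d/2$ | $\kappa^{1/6}$ | $\kappa^{1/4}$ |
| $t=\tilde O(1)$ | $s=\kappa^{(d-1)/2}$ | $d-1$ | $\kappa^{1/2}$ | $\kappa$ |

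*Table 1. Consequences of (1) for storage $s$ and time $t=\ell+r$, up to logarithmic factors.*

The sampler treats an elongated component in three ways. It cuts the component into shorter pieces, which costs storage. It pads the short axes, which costs rejections. It keeps the remaining elongation and indexes the pieces by orientation, which costs lookups. The converse comes from harmonic analysis: after Hölder's inequality, the endpoint estimate for the $k$-plane transform gives exactly the exponents in (1).

Sec. 3 describes Thicket for bounded and for unbounded $\kappa$, and Sec. 4 analyzes it. Sec. 5 proves the converse of (1), then treats unbounded $\kappa$, general exponential families and exact retrieval. All lower bounds hold in the restricted models stated there.

## 2. Background

### 2.1. Mixture Models

Throughout, $d\ge2$ is fixed, and $C,c$ denote positive constants that depend only on the dimension. Each $p_z$ is a log-concave density on $\mathbb R^d$ with known mean $\mu_z$ and covariance $\Sigma_z$. Put $V_z=\sqrt{\det\Sigma_z}$. We use log-concavity only through the bound
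$$p_z(x)\le C_0V_z^{-1}\exp\big(-c_0\|\Sigma_z^{-1/2}(x-\mu_z)\|\big),\tag{2}$$
with $C_0,c_0$ depending only on $d$ (see Kim & Samworth, 2016). For Gaussians it is immediate.

Let $\kappa$ bound the ratio of the extreme eigenvalues of each $\Sigma_z$. Means, weights and orientations are arbitrary. Sizes enter only through $\log^*\Delta$, where $\Delta=V_{\max}/V_{\min}$. The notation $\tilde O$ hides powers of $\log(m\kappa)$ and of $\log^*\Delta$.

We work on a real RAM. Elementary functions, rounding, a uniform random number, a density evaluation and a $d\times d$ eigendecomposition each cost $O(1)$.

### 2.2. Alias Tables and Table Samplers

An alias table for a distribution on $I$ items takes $O(I)$ time and space to build, and then yields draws in $O(1)$ time (Walker, 1977; Vose, 1991).

A *table sampler* stores distributions $\nu_1,\nu_2,\dots$ on the atoms, chosen with full knowledge of the mixture. On input $x$ it selects a list $\mathcal L(x)$ of tables as a function of $x$. It then repeatedly picks a listed table, adaptively and possibly at random, and receives an independent draw from it. Finally it outputs one of the atoms it drew. All other computation is free. With $X\sim p$, its resources are
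$$s=\frac1m\sum_i|\operatorname{supp}\nu_i|,\qquad \ell=\mathbb E|\mathcal L(X)|,\qquad r=\mathbb E[\text{number of draws}].$$
Its *error* is the expected total variation distance between its output law and $p(\cdot|X)$.

The model includes rejection sampling, importance resampling and freshly started independence Metropolis–Hastings, whenever the proposal is a mixture of stored tables. Canopy's prototype proposal uses one table. Its cover tree rejection sampler amounts to one table per top-level subtree.

### 2.3. Stabbing Structures

Given $I$ sets in $\mathbb R^d$, a stabbing structure stores *canonical groups* of them. For a query point, it expresses the sets containing that point as a disjoint union of canonical groups. We use two classical results.

- **Axis-parallel boxes.** Multilevel segment trees have total group size and construction time $I\log^{O(1)}I$. A query finds its $O(\log^dI)$ groups in $O(\log^dI)$ time (de Berg et al., 2008).
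- **Polytopes with $O(1)$ facets.** For $\varepsilon>0$ and $I\le S\le I^d$, there is a structure with total group size and construction time $O(SI^\varepsilon)$. The query time and the number of groups returned are $O(I^{1+\varepsilon}/S^{1/d})$ (Chazelle et al., 1992; Matoušek, 1993).

### 2.4. The $k$-Plane Transform

For $1\le k<d$, the $k$-plane transform integrates a function over each affine $k$-plane. It is bounded from $L^{(d+1)/(k+1)}(\mathbb R^d)$ to $L^{d+1}$ of the motion-invariant measure on planes (Drury, 1984; Christ, 1984).

We write planes as graphs. For $W=(w_0,W_1)\in\mathbb R^{d-k}\times\mathbb R^{(d-k)\times k}$ and $f\ge0$, let
$$Tf(W)=\int_{\mathbb R^k}f(u,\,w_0+W_1u)\,du.$$
On a bounded set $\mathcal W$, the measure $dW$ is comparable to the invariant measure, and $du$ is at most surface measure. Hence
$$\int_{\mathcal W}(Tf)^{d+1}\,dW\le C_{\mathcal W}\,\|f\|_{(d+1)/(k+1)}^{d+1}.\tag{3}$$

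## 3. Our Approach

Both versions of Thicket replace each atom by a collection of *items*. An item of atom $z$ has a *box*, a *core* contained in the box, and a *height* $h$. Its weight is $\pi_zh$. We maintain the following invariant.

> The cores of atom $z$ partition $\mathbb R^d$, and $p_z\le h$ on the core of an item of height $h$.

**Shells.** Write $\Sigma_z=O\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)O^\top$ with $O$ orthogonal and $\sigma_1\ge\dots\ge\sigma_d$. Let $\operatorname{Box}(\sigma)=\prod_i[-\sigma_i,\sigma_i]$. Put $\rho_0=0$, $\rho_1=25$, and $\rho_{j+1}=2^{\sqrt{\rho_j}}$ for $j\ge1$. Set $K_0=\emptyset$ and, for $j\ge1$,
$$K_j=\mu_z+\rho_jO\operatorname{Box}(\sigma),\qquad h_j=C_0V_z^{-1}e^{-c_0\rho_{j-1}}.$$
By (2), $p_z\le h_j$ outside $K_{j-1}$. Since $\rho_{j+1}\ge\rho_j+1$,
$$\sum_{j\ge1}h_j\operatorname{vol}(K_j)=C_02^d\sum_{j\ge1}e^{-c_0\rho_{j-1}}\rho_j^d=O(1).\tag{4}$$

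**Floor.** Let $h_\infty=1/(m^2V_{\max})$. Let $J\ge1$ be the least index with $C_0e^{-c_0\rho_J}\le1/(m^2\Delta)$, so that $J=O(1+\log^*(m\Delta))$. Each atom gets a floor item with box $\mathbb R^d$, core $\mathbb R^d\setminus K_J$ and height $h_\infty$. The floor items form one extra canonical group. The shells $K_j\setminus K_{j-1}$, for $j\le J$, are covered in Secs. 3.1 and 3.2.

**Sampling.** Each canonical group stores its total weight and an alias table. Given $x$:

1. Find the canonical groups that partition the items whose boxes contain $x$. Build an alias table on their total weights.
2. Draw a group, then an item from it. Let the item have atom $z$ and height $h$.
3. If $x$ lies in the item's core, return $z$ with probability $p_z(x)/h$. If nothing is returned, go back to step 2.
4. After $m$ failed trials, compute $p(\cdot|x)$ directly and sample from it.

### 3.1. Thicket I: Bounded anisotropy

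Fix $s,\ell,r\ge1$ satisfying (1). We may assume that each is at most $\kappa^{d^2}$, because a single budget of that size already satisfies (1).

**Dividing the gaps.** For a given atom, write $\sigma_k/\sigma_{k+1}=\kappa^{\lambda_k/2}$ with $\lambda_k\ge0$ and $\sum_k\lambda_k\le1$. Inequality (1) says that
$$s^{1/k}\,\ell^{1/(k(d-k))}\,r^{1/(d-k)}\ge\sqrt\kappa.$$
We can therefore factor $\sigma_k/\sigma_{k+1}=\alpha_k\beta_k\gamma_k$ with
$$1\le\alpha_k\le s^{\lambda_k/k},\qquad1\le\beta_k\le\ell^{\lambda_k/(k(d-k))},\qquad1\le\gamma_k\le r^{\lambda_k/(d-k)}.$$
To do so, raise the three upper bounds to a common power in $[0,1]$. The factors are the parts of the gap that we cut, keep and pad. Define
$$\tau_i=\sigma_i\,\frac{\prod_{k<i}\gamma_k}{\prod_{k\ge i}\alpha_k}.$$
Then $\tau_i/\tau_{i+1}=\beta_i\ge1$, and
$$\prod_k\alpha_k^k\le s,\qquad\prod_{i<j}\frac{\tau_i}{\tau_j}=\prod_k\beta_k^{k(d-k)}\le\ell,\qquad\prod_k\gamma_k^{d-k}\le r.\tag{5}$$

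**Choosing a frame.** The middle product in (5) controls how many orientations must be distinguished.

**Lemma 1.** *There is a set $\mathcal F$ of $O(\ell\log^{d-1}(2\ell))$ matrices of determinant $\pm1$ with the following property. Suppose $O$ is orthogonal, $\tau_1\ge\dots\ge\tau_d>0$ and $\prod_{i<j}\tau_i/\tau_j\le\ell$. Then in $O(1)$ time one can find $F\in\mathcal F$ with*
$$C^{-1}F\operatorname{Box}(\tau)\subseteq O\operatorname{Box}(\tau)\subseteq CF\operatorname{Box}(\tau).$$

*Proof.* Round each $\tau_i/\tau_1$ up to a power of two. This changes the box and the product by constant factors. Since $\tau_1/\tau_d\le\ell$, it leaves $O(\log^{d-1}(2\ell))$ possible patterns of ratios. Let $\Lambda=\operatorname{diag}(\tau)$ after rounding.

Gaussian elimination with partial pivoting gives $O=PLU$. Here $P$ is a permutation matrix, $L$ is unit lower triangular with entries of magnitude at most 1, and $U$ is upper triangular with entries of magnitude at most $2^{d-1}$.

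Choose a unit lower triangular $E$ such that, for $i>j$, we have $|E_{ij}|\le\tau_i/\tau_j$ and
$$(LE)_{ij}=L_{ij}+\sum_{j<l<i}L_{il}E_{lj}+E_{ij}$$
is an integer multiple of $\tau_i/\tau_j$. In each column this can be done in order of increasing $i$. Put $F=PLE$. The entries of $LE$ have magnitude at most $d$. So each pattern admits at most $d!\prod_{i>j}(2d\tau_j/\tau_i+1)=O(\ell)$ matrices $F$.

Finally,
$$O\Lambda=F\Lambda\,(\Lambda^{-1}E\Lambda)^{-1}(\Lambda^{-1}U\Lambda).$$
The matrix $\Lambda^{-1}E\Lambda$ has bounded entries by the choice of $E$. So does $\Lambda^{-1}U\Lambda$, because $U$ is upper triangular and $\tau$ is nonincreasing. Both have determinant $\pm1$, so their inverses are bounded too. Applying the identity to $[-1,1]^d$ gives both inclusions. ∎

**Building the items.** For each $j\le J$, cut $K_j$ along its $i$-th axis into $\lceil\prod_{k\ge i}\alpha_k\rceil$ equal parts. Assign boundaries so that the pieces are disjoint. A piece with center $y$ lies in $y+\rho_jO\operatorname{Box}(\tau)$. It becomes an item with:

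- box $y+C\rho_jF\operatorname{Box}(\tau)$, where $F$ and $C$ come from Lemma 1;
- core equal to the piece minus $K_{j-1}$;
- height $h_j$.

All boxes with the same frame $F$ are axis-parallel in the coordinates $F^{-1}x$. We build one multilevel segment tree for each frame in use, and step 1 queries all of them.

### 3.2. Thicket II: Unbounded anisotropy

When $\kappa$ is huge compared with $m$, we neither cut nor pad. Each $K_j$ with $j\le J$ is the box of one item, with core $K_j\setminus K_{j-1}$ and height $h_j$. The $mJ$ boxes go into the polytope structure of Sec. 2.3.

## 4. Theoretical Analysis

We first check exactness, then account for construction, startup and rejections.

**Exactness.** Let $q(x)$ be the total weight of the items whose boxes contain $x$. Exactly one core of atom $z$ contains $x$. A trial therefore returns $z$ with probability $\pi_zp_z(x)/q(x)$. So a trial succeeds with probability $p(x)/q(x)$, and on success its output has law $p(\cdot|x)$. Step 4 has the same law.

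**Construction.** In Thicket I, each $K_j$ has at most $2^d\prod_k\alpha_k^k\le2^ds$ pieces. There are thus $O(smJ)$ items. The trees and alias tables take $\tilde O(sm)$ time and space.

**Startup.** Step 1 queries $\tilde O(\ell)$ segment trees and takes $\tilde O(\ell)$ time.

**Rejections.** We have $\prod_i\tau_i=V_z\prod_k\gamma_k^{d-k}\alpha_k^{-k}$. By (5), the boxes made from $K_j$ have total volume $O(r)\operatorname{vol}(K_j)$. Write $q=q_0+h_\infty$, where $h_\infty$ is the contribution of the floor items. Then (4) gives $\int q_0=O(r)$.

Given $x$, the expected number of trials is at most $\min\{m,q(x)/p(x)\}$. Step 4 costs $O(m)$ and is charged to the $m$ trials before it. Averaging over $x\sim p$ gives
$$\int\min\{mp,q\}\le\int q_0+\sqrt{mh_\infty}\int\sqrt p.$$
By (2),
$$\int\sqrt p\le\sum_z\sqrt{\pi_z}\int\sqrt{p_z}\le C\sqrt{mV_{\max}}.$$
The second term is therefore $O(1)$, and the rejection stage takes $O(r)$ expected time. In Thicket II, $\int q_0=O(1)$ by (4), and the remaining costs come from Sec. 2.3. We have proved the following.

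**Theorem 1.** *Consider a mixture of $m$ log-concave densities in fixed dimension $d$. Both versions of Thicket return an exact draw from $p(\cdot|x)$ for every $x$ with $p(x)>0$. For $x\sim p$ their costs are as follows.*

*(a) If the covariances have condition number at most $\kappa$, and $s,\ell,r\ge1$ satisfy (1), Thicket I uses $\tilde O(sm)$ preprocessing time and space. A draw takes $\tilde O(\ell)+O(r)$ expected time.*

*(b) For arbitrary covariances, $\varepsilon>0$ and $m\le S\le m^d$, Thicket II uses $O(Sm^\varepsilon)$ preprocessing time and space. A draw takes $O(m^{1+\varepsilon}/S^{1/d})$ expected time. These two bounds omit powers of $\log^*\Delta$.*

For a sweep over $n$ observations drawn from $p$, put
$$\mathcal T=m+n+\max_{1\le k<d}\big(m^{d-k}n^{k+1}\kappa^{k(d-k)/2}\big)^{1/(d+1)}.\tag{6}$$
The budgets $s=\mathcal T/m$ and $\ell=r=\mathcal T/n$ satisfy (1). The sweep thus takes $\tilde O(\mathcal T)$ expected time, including construction. This is $\tilde O(n)$ as soon as $n\ge m\kappa^{(d-1)/2}$.

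**Other observations.** The assumption $x\sim p$ holds, conditionally on the current parameters, for a stationary Gibbs sampler in a correctly specified Bayesian model. If the observations instead have density at most $Bp$, the rejection cost grows by at most a factor $B$. For Gaussians we can dispense with any distribution on $x$ by giving up padding.

**Proposition 2.** *Let the components be Gaussian, and let (1) hold with $r=1$. For $h>0$ put $\rho^2=\max\{1,2\log(1/(hV_{\min}))\}$. With $\tilde O(sm\rho^{2d})$ preprocessing time and space, an exact draw takes $\tilde O(\ell)$ expected time for every $x$ with $p(x)\ge h$. Here $\tilde O$ also hides powers of $\log(2\rho)$.*

*Proof.* Since $r=1$, we have $\tau_i\le\sigma_i$. Cover $\mu_z+\rho O\operatorname{Box}(\sigma)$ by $O(s\rho^{2d})$ cells of a grid of translates of $\rho^{-1}O\operatorname{Box}(\tau)$. Use the cells as cores, with boxes from Lemma 1. Outside the cells $p_z\le h$, so use floor height $h$.

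Each box has Mahalanobis diameter $O(1/\rho)$ and lies within Mahalanobis distance $O(\rho)$ of $\mu_z$. Thus $\log p_z$ varies by $O(1)$ on it, and a constant multiple of the central density is a valid height. A point lies in $O(1)$ boxes of each atom. Hence $q(x)\le Cp(x)+h$ everywhere, and $O(1)$ expected trials suffice when $p(x)\ge h$. ∎

## 5. Lower Bounds

Let $(X,Z)$ have joint law $\pi_zp_z(x)$. For a table sampler, let $n_i(x)$ be the expected number of draws from table $i$. The expected number of draws equal to $z$ is $\sum_in_i(x)\nu_i(z)$, and this bounds the probability of outputting $z$. The overlap of two distributions is one minus their total variation distance. So error at most $1/2$ implies
$$\mathbb E\min\Big\{1,\ \frac{\sum_in_i(X)\nu_i(Z)}{p(Z|X)}\Big\}\ge\frac12.\tag{7}$$

### 5.1. The Three-Way Law

**Flat Gaussians.** Fix $k$ and a positive integer $M$, and put $\delta=1/M$. An atom is a plane $W=(w_0,W_1)$. It generates
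$$X=(u,\ w_0+W_1u+\delta\xi),\qquad u\sim N(0,I_k),\quad\xi\sim N(0,I_{d-k}),$$
with $u$ and $\xi$ independent. The offset $w_0$ is uniform on $\{0,\delta,\dots,1-\delta\}^{d-k}$. The slope $W_1$ is independent of $w_0$ and has entries in $[0,1]$. Each component is Gaussian with condition number at most $C_2M^2$, for a constant $C_2\ge1$.

Averaging over $w_0$ sums a standard Gaussian density over part of a shifted integer lattice. Hence $p(x)\le2^d$ everywhere.

Let $\Omega$ be the set of pairs $(x,z)$ for which
$$\|u\|_\infty\le R,\qquad\|\xi\|_\infty\le R,\qquad p(x)\ge c_1.$$
Choose the integer constant $R$ so that the first two conditions hold together with probability at least $15/16$. They confine $X$ to a fixed cube. Within that cube, the event $p(X)<c_1$ has probability at most $c_1$ times the volume. So a small constant $c_1$ gives
$$\Pr(\Omega)\ge\tfrac78,\qquad cM^{d-k}\le\frac{p_z(x)}{p(x)}\le CM^{d-k}\ \text{ on }\Omega.\tag{8}$$

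For the rest of this subsection, the entries of $W_1$ are independent and uniform on $\{0,\delta,\dots,1-\delta\}$. There are then $m_0=M^{(k+1)(d-k)}$ equally likely planes. To obtain any number $m\ge m_0$ of atoms, split each plane into at least $\lfloor m/m_0\rfloor$ copies of equal weight. Then $\pi_z\le2/m$.

**Lemma 2.** *For all functions $F,G\ge0$,*
$$\mathbb E[\mathbf 1_\Omega F(X)G(Z)]\le C\Big(\mathbb EF(X)^{\frac{d+1}{k+1}}\Big)^{\frac{k+1}{d+1}}\Big(\mathbb EG(Z)^{\frac{d+1}{d}}\Big)^{\frac d{d+1}}.$$

*Proof.* Put $f=F\cdot\mathbf 1\{p\ge c_1\}$. Let $H(W)=\mathbb E[\mathbf 1_\Omega F(X)\mid Z=z]$ for any atom $z$ with plane $W$. Standard Gaussian densities are at most 1, so
$$H(W)\le\delta^{-(d-k)}\int_{\|u\|_\infty\le R}\ \int_{\|y-w_0-W_1u\|_\infty\le R\delta}f(u,y)\,dy\,du.$$
Take any $W_1'$ whose entries are within $\delta$ of those of $W_1$, and substitute $y=w_0'+W_1'u$. On the domain of integration, $\|w_0'-w_0\|_\infty\le(k+1)R\delta$.

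Let $\mathcal N_W$ be the box of all pairs $(w_0',W_1')$ satisfying these two bounds. Averaging over $W_1'$ shows that $H(W)$ is at most $C$ times the mean of $Tf$ on $\mathcal N_W$.

The boxes $\mathcal N_W$ have volume $\Theta(1/m_0)$ and bounded overlap. They lie in a fixed bounded set $\mathcal W$. Jensen's inequality and (3) give
$$\frac1{m_0}\sum_WH(W)^{d+1}\le C\int_{\mathcal W}(Tf)^{d+1}\le C\|f\|_{(d+1)/(k+1)}^{d+1}.$$
Also $\int f^{(d+1)/(k+1)}\le c_1^{-1}\mathbb EF(X)^{(d+1)/(k+1)}$. Hölder's inequality in $Z$, with exponents $d+1$ and $(d+1)/d$, finishes the proof. ∎

**Charging the tables.** Define
$$g_i(z)=\frac{\nu_i(z)}{\pi_z},\qquad s_i=\frac{|\operatorname{supp}\nu_i|}m,\qquad\ell_i=\Pr(i\in\mathcal L(X)),\qquad r_i=\mathbb En_i(X).$$
The last three quantities sum over $i$ to $s$, $\ell$ and $r$. By (8), $p(z|x)\ge K\pi_z$ on $\Omega$, where $K=cM^{d-k}$.

Put $\omega=k/(d+1)$. Nonnegative numbers satisfy $\min\{1,\sum_iv_i\}\le\sum_iv_i^\omega$. So (7) and (8) yield
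$$\frac38\le K^{-\omega}\sum_i\mathbb E\big[\mathbf 1_\Omega\,n_i(X)^\omega g_i(Z)^\omega\big].\tag{9}$$
Apply Lemma 2 to each term. Now $n_i(x)=0$ unless $i\in\mathcal L(x)$. Also $\mathbb Eg_i(Z)=1$, and $g_i$ is supported on prior mass at most $2s_i$. Hölder's inequality therefore gives
$$\mathbb En_i^{k/(k+1)}\le r_i^{k/(k+1)}\ell_i^{1/(k+1)},\qquad\mathbb Eg_i^{k/d}\le(2s_i)^{(d-k)/d}.$$
The $i$-th expectation in (9) is thus at most $C(s_i^{d-k}\ell_ir_i^k)^{1/(d+1)}$. The three exponents sum to one, so one more use of Hölder's inequality gives
$$\frac38K^{k/(d+1)}\le C\,(s^{d-k}\ell r^k)^{1/(d+1)}.$$
Take $M=\max\{1,\lfloor\sqrt{\kappa/C_2}\rfloor\}$. When $M=1$ every component is a standard Gaussian, so the condition number is at most $\kappa$ in all cases.

**Theorem 3.** *Fix $1\le k<d$. For every $\kappa\ge1$ and $m\ge\kappa^{(k+1)(d-k)/2}$, there is a mixture of $m$ Gaussians in $\mathbb R^d$, each of condition number at most $\kappa$, on which every table sampler with error at most $1/2$ satisfies*
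$$s^{d-k}\,\ell\,r^k\ge c\,\kappa^{k(d-k)/2}.$$

Thicket I is a table sampler apart from step 4, which it reaches with probability $O(r/m)$. The hard mixtures can be taken with $m=\kappa^{O(1)}$. Theorems 1(a) and 3 therefore match up to powers of $\log\kappa$.

The sweep cost (6) is also optimal in this model when $m\ge\kappa^{(d+1)^2/8}$. Writing the tables and sampling cost at least $ms+n\ell+nr$. By the weighted AM–GM inequality, this is at least $c$ times the $k$-th term of (6) on the $k$-th hard mixture. It is also $\Omega(m+n)$, since $r\ge1$ and the tables must cover half of the prior mass.

### 5.2. Unbounded Anisotropy

Without a bound on $\kappa$, the question is how much storage a very fast sampler needs. We construct posteriors spread over $N$ atoms, any few of which nearly determine the observation. A stored table can then be useful for only a tiny share of the observations.

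**Lemma 3.** *Let $a,N$ be positive integers and let $b\ge1$. Suppose that each $x$ has a set $A(x)$ of atoms such that:*

1. *$\Pr(Z\in A(X))\ge7/8$;*
2. *$1/(bN)\le p(z|x)\le b/N$ for all $z\in A(x)$;*
3. *every set of $a$ distinct atoms is contained in $A(X)$ with probability at most $\eta$.*

*If $N\ge8abt$, then every table sampler with error at most $1/2$ and $\ell,r\le t$ stores at least $1/(8\eta(8tbN)^a)$ tables.*

*Proof.* Let $G_i=\{z:\nu_i(z)\ge1/(8tbN)\}$, so that $|G_i|\le8tbN$. Call $(x,z)$ *served* if $z\in A(x)\cap G_i$ for some $i\in\mathcal L(x)$.

If $z\in A(x)$ is not served, the ratio in (7) is at most $\sum_in_i(x)/(8t)$. This bound has expectation at most $1/8$. By (7) and condition 1, the pair $(X,Z)$ is served with probability at least $1/4$.

The listed tables with $|G_i\cap A(x)|<a$ serve posterior mass at most $|\mathcal L(x)|ab/N$. This has expectation at most $1/8$. So with probability at least $1/8$, some table has $|G_i\cap A(X)|\ge a$. By condition 3, a given table does so with probability at most $|G_i|^a\eta$. A union bound completes the proof. ∎

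**Gaussians.** Use flat Gaussians with $k=d-1$. Let the slope be uniform on the $N$ vectors
$$W_1=\big(j/N,(j/N)^2,\dots,(j/N)^{d-1}\big),\qquad j=1,\dots,N.$$
There are $NM$ equally likely atoms. Put $A(x)=\{z:(x,z)\in\Omega\}$. Then (8) gives conditions 1 and 2 with $b=O(1)$.

The set $A(x)$ has at most $2R+1$ atoms of each slope. Any $a=(2R+1)d$ of its atoms therefore include $d$ distinct slopes. These confine $x=(u,y)$ to $d$ slabs of the form $|y-w_0-W_1u|\le R\delta$. The linear forms $y-W_1u$ have a Vandermonde determinant of magnitude at least $N^{-d^2}$. Since $p\le2^d$, condition 3 holds with $\eta=CN^{d^2}M^{-d}$.

**Exponential families.** Fix $a\ge2$. An observation is a polynomial $x$ of degree less than $a$, with coefficients $x_0,\dots,x_{a-1}\in\{0,\dots,M-1\}$. An atom is a pair of integers $(u,v)$ with $1\le u\le N$ and $0\le v<H$, where $H=aMN^{a-1}$. Note that $0\le x(u)<H$ always.

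Let the joint law be proportional to $\exp(-\lambda(x(u)-v)^2)$, with $\lambda=\log(8H)$. The square of a univariate polynomial has few coefficients. Writing $[x^2]_j$ for them,
$$(x(u)-v)^2=x_0^2+\sum_{j=1}^{2a-2}[x^2]_j\,u^j-2\sum_{j=0}^{a-1}x_j\,u^jv+v^2.\tag{10}$$
The first term goes into the base measure and the last into the normalizer. The components thus belong to an exponential family with $3a-2$ sufficient statistics.

Let $A(x)=\{(u,x(u)):1\le u\le N\}$. Given $x$, these $N$ atoms have unnormalized weight 1 each. All other atoms together have weight at most $N/8$. So conditions 1 and 2 hold with $b=9/8$, and $p(x)\le\frac98M^{-a}$. Any $a$ atoms of $A(x)$ determine $x$ by interpolation, so condition 3 holds with $\eta=\frac98M^{-a}$.

In both constructions, take $N=\lceil8abt\rceil$ and the largest $M$ that gives at most $m$ atoms. Then $M\ge m/t^{O(1)}$. If no $M\ge1$ is available, then $m\le t^{O(1)}$ and the bounds below are trivial.

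**Theorem 4.** *For every $m$ and $t\ge2$, there are mixtures with at most $m$ atoms on which every table sampler with error at most $1/2$ and $\ell,r\le t$ must store:*

*(a) at least $m^d/t^{O(1)}$ tables, where the components are Gaussians in $\mathbb R^d$;*

*(b) at least $m^{\lfloor(D+2)/3\rfloor}/t^{O(1)}$ tables, where $D\ge4$ is fixed and the components belong to an exponential family with $D$ sufficient statistics. The family depends on $m$ and $t$.*

Theorem 1(b) with $S=m^d$ shows that the exponent in (a) is tight.

In (b), linear growth in $D$ is the right order for table samplers. The log-weights of the atoms are affine functions on $\mathbb R^D$. Shallow cuttings (Matoušek, 1992) give, for each $j$, a family of $O((m/2^j)^{\lceil D/2\rceil})$ sets of size $O(2^j)$. For every $x$, one of these sets contains the $2^j$ heaviest atoms.

Store the uniform table on each set. Given $x$, select one such set for each $j=1,\dots,\lceil\log_2m\rceil$. Use the weight of the atom of rank $2^{j-1}$ as its height. The resulting envelope dominates the weights, and its mass is $O(1)$ times theirs. Hence total storage $O(m^{\lceil D/2\rceil}\log m)$ permits $\ell=O(\log m)$ and $r=O(1)$.

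### 5.3. Exact Retrieval

Some samplers first retrieve the atoms of highest likelihood (Mussmann et al., 2017). For an exponential family, retrieving all atoms above a threshold is halfspace range reporting. Identity (10) gives new bounds for that problem.

Consider a pointer machine structure with space $S$ and query time $Q+O(\text{output size})$. We use the following criterion of Chazelle (1990) and Chazelle & Rosenberg (1996), in the form stated by Afshani & Cheng (2021). Suppose a family of queries has outputs of size at least $Q$, and any $\alpha$ of these outputs share at most $\beta$ points, for constants $\alpha,\beta$. Then $S=\Omega(\text{total output size})$.

By (10), the condition $(x(u)-v)^2\le1/2$ defines a halfspace in $\mathbb R^{3a-1}$ in two ways. Over the integers it means $x(u)=v$.

**Pairs as points.** Map $(u,v)$ to the coordinates $u^j$ for $1\le j\le2a-2$, then $u^jv$ for $0\le j<a$, and finally $v^2$. Each of the $M^a$ polynomials is a query with $N$ outputs. Two queries share fewer than $a$ points. Take $N=\max\{a,\lceil Q\rceil\}$ and $M=\lfloor m/(aN^a)\rfloor$. The criterion gives $S=\Omega(m^a/Q^{a^2})$, a bound that is trivial if $M=0$.

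**Polynomials as points.** Map $x$ to the $3a-1$ coefficients of $x$ and $x^2$, with $M=\lfloor m^{1/a}\rfloor$. For each $u$, the $H$ queries $(u,v)$ partition the points. Any $a$ distinct queries share at most one point.

Suppose $Q\le M^a/(2H)$. Then the queries with at least $Q$ outputs have total output at least $NM^a/2$, so $S=\Omega(Nm)$. This is impossible for $N=\lceil CS/m\rceil$ with $C$ large. Hence $Q>M^{a-1}/(2aN^{a-1})$ for that $N$.

**Theorem 5.** *Fix $D\ge5$ and let $a=\lfloor(D+1)/3\rfloor$. Every pointer machine structure for halfspace range reporting on $m$ points in $\mathbb R^D$, with worst-case space $S\ge m$ and query time $Q+O(\text{output size})$, $Q\ge1$, satisfies*
$$S=\Omega\big(m^a/Q^{a^2}\big)\qquad\text{and}\qquad Q=\Omega\big(m^{1-1/a}/(S/m)^{a-1}\big).$$

So query time $m^{o(1)}$ requires space $m^{a-o(1)}$, and space $m^{1+o(1)}$ requires query time $m^{1-1/a-o(1)}$. The classical upper bounds have $\lfloor D/2\rfloor$ in place of $a$ (Clarkson & Shor, 1989; Matoušek, 1992).

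The best earlier lower bounds known to us square a general linear form, which needs $D=a(a+3)/2$ (Erickson, 2000; Afshani, 2012; Afshani & Cheng, 2023). They therefore reach only $a\approx\sqrt{2D}$. Theorem 5 shows that the dependence on $D$ is linear at both ends of the tradeoff.

## 6. Discussion

For log-concave mixtures in fixed dimension, with observations drawn from the model, (1) describes how table samplers can trade storage, lookups and rejections. A sweep takes near-linear time once each atom has about $\kappa^{(d-1)/2}$ observations. With $n=m$ and unrestricted covariances, table samplers incur a polynomial overhead, already for Gaussians in the plane.

**Related works.** The closest work is Canopy (Zaheer et al., 2017), which supplies both the question and the combination of a hierarchy with alias tables and rejection. Mussmann et al. (2017) obtain samples from inner product search, and Zharkov et al. (2026) obtain attention estimates from it. Huang & Chen (2026) compute attention at any temperature in fixed dimension within the known bounds for that search. Applied to full-covariance Gaussians, such methods work in a lifted space of dimension $\Theta(d^2)$, whereas Thicket works in $\mathbb R^d$.

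Several ingredients are classical. Placing alias tables on canonical groups is standard in independent range sampling (Hu et al., 2014; Afshani & Phillips, 2019), and Thicket II is a direct use of that idea. Splitting thin objects and bounding them by oriented boxes is familiar in ray tracing (Woop et al., 2014).

Deriving space–time tradeoffs from an $L^p$ inequality follows work on near neighbor search (Panigrahy et al., 2010; Andoni et al., 2017), where hypercontractivity plays the role of (3). Lemma 3 is in the spirit of Chazelle's (1989) slab argument. Afshani & Cheng (2021) used polynomial graphs as hard ranges, and the squaring device appears in Erickson (2000). What we add is the sharp law (1), and the observation that squaring those graphs costs only linear dimension.

**Limitations.** Theorems 3 and 4 concern table samplers, not all algorithms. Like semigroup lower bounds, they use symmetric instances that special-purpose code could exploit. They do not cover warm-started Markov chains, or samplers that choose their list by a random descent. We have not shown that the intermediate points of Theorem 1(b) are optimal. Our constants grow exponentially in a polynomial of $d$, and we have not tested Thicket empirically.

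**Further questions.** In Theorems 4(b) and 5, the true exponent lies between about $D/3$ and $D/2$. It would also be useful to know which form of (1) survives when $d$ is replaced by an intrinsic dimension.
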